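# Thompson Sampling with Bounded Excess Regret: from Gaussian Priors to Covariance Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In full-information online learning, Thompson sampling with a Gaussian process prior incurs a prior regret of $\sqrt T\,W$, where $W$ is the expected supremum of the process. It also incurs an excess regret, whose known bounds are likewise of order $\sqrt T$. We show that the excess can be made bounded, on every action space, once the kernel is read as a *budget* on the empirical covariance of the rewards. If each reward has reproducing kernel norm at most $\beta$, sampling from a slight inflation of the unspent covariance gives regret at most $\sqrt T\,W+\mathcal O\big(\beta\sqrt{\log(2+\beta)}\big)W$, with a universal constant. Neither the leading constant nor the order of the second term can be improved. We deduce a proper, oracle-efficient transductive learner for arbitrary function classes, and a sharp Gaussian comparison inequality for vector-valued martingales.

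## 1 Introduction

An online learner repeatedly picks an action $x_t\in X$, while an adversary picks a reward function $y_t:X\to\mathbb R$. The learner tries to earn nearly as much as the best fixed action. Optimal rates are known for many such games, but optimal strategies for very few. One exception is due to Gravin, Peres, and Sivan (2016). With three experts, the optimal learner is a Thompson sampler, which simulates the adversary's future and plays the action that wins the simulation.

Terenin and Negrea (2025) carry this idea to general action spaces by simulating independent draws from a Gaussian process $\mathrm{GP}(0,k)$. They split regret into the *prior regret* $\sqrt T\,W$, where $W$ is the expected supremum of one draw, and an *excess regret*, which they bound by a multiple of the prior regret. This gives rates, but the equilibrium is lost. We ask whether it can be recovered.

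> *Given an arbitrary action space and kernel, is there a natural game whose value is the prior regret, and in which a Thompson sampler has negligible excess regret?*

The answer is yes. The adversary should be required to keep $\frac1T\sum_t y_t\otimes y_t$ below $k$ in the positive semidefinite order. The learner should simulate the future using the covariance that the adversary has not yet spent. Writing $\beta$ for a bound on each reward's reproducing kernel norm, we:

1. Prove that the excess regret is $\mathcal O(\beta\sqrt{\log(2+\beta)})\,W$, uniformly over horizons, dimensions, action spaces, and kernels.
2. Prove that the minimax regret is at least $\sqrt T\,W$ whenever $k$ has rank at most $\beta^2/3$, and asymptotically so for every kernel as $\beta\to\infty$.
3. Show that the order of the excess is optimal. For $N$ independent experts, the value of the game is $\sqrt T\,W+\Theta(\beta\log N)$.
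4. Extend the method to Lipschitz losses. In transductive learning, this gives a proper learner that makes one oracle call per round and is within a factor $(1+o(1))\sqrt{2\log T}$ of the Gaussian complexity of any class. At least half of this factor is unavoidable.
5. Deduce that a martingale in $\mathbb R^d$ with steps at most $\varepsilon$ and quadratic covariation at most $I$ has expected norm at most $1+\mathcal O(\varepsilon\sqrt{\log 2d})$ times that of a standard Gaussian, in every norm.

Playing according to the unspent variance is an old idea in one dimension. It appears in continuous-time option hedging (Bick, 1995), and DeMarzo, Kremer, and Mansour (2006) studied adversaries with a quadratic variation budget. The closest work to ours is Abernethy, Bartlett, Frongillo, and Wibisono (2013). For one asset and such a budget, they show that Black–Scholes hedging becomes minimax optimal as the jumps shrink. Budgets also yield exact solutions for experts with bounded total loss (Abernethy, Warmuth, and Yellin, 2008) and for unconstrained least squares (Malek and Bartlett, 2018). Our contribution is to treat every action space, and to find the sharp cost of discrete steps.

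We use Gaussian smoothing as a potential, following Abernethy, Lee, Sinha, and Tewari (2014). Such potentials solve a heat equation, and the error from discrete steps is usually controlled by uniform bounds on higher derivatives, as in Kobzar, Kohn, and Wang (2020). Those bounds grow with the dimension. We instead absorb the third derivative into the second, which convexity makes nonnegative.

## 2 Online Learning with a Covariance Budget

Let $X$ be a compact metric space. Let $\phi:X\to\mathcal H$ be a continuous injection into a separable Hilbert space of dimension $d\le\infty$, and set $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We assume that $\gamma\sim\mathrm{GP}(0,k)$ has continuous paths, and write
$$W=\mathbb E\sup_{x\in X}\gamma(x),\qquad y_{1:t}=y_1+\dots+y_t .$$

**Definition 1 (Budget game).** Fix $T$ and $0<\beta\le\sqrt T$. In round $t$, the learner draws $x_t\sim p_t$. The adversary, knowing $p_t$ and the past, picks $e_t\in\mathcal H$. Then $e_t$ is revealed, and the learner earns $y_t(x_t)$, where $y_t=\langle e_t,\phi(\cdot)\rangle$. The adversary must satisfy
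$$\sum_{t=1}^Te_te_t^\top\preceq TI,\qquad |e_t|\le\beta. \tag{1}$$

Regret is $R(p,y)=\sup_x y_{1:T}(x)-\sum_t\int y_t\,\mathrm dp_t$, and $V$ denotes the minimax expected regret. Our strategies depend only on the adversary's past moves, so bounds for fixed sequences also hold against adaptive adversaries.

When $\mathcal H$ is the reproducing kernel Hilbert space of $k$, the first constraint says that $k-\frac1T\sum_ty_t\otimes y_t$ is a positive semidefinite kernel. Every sequence from the unit ball of $\mathcal H$ satisfies it. So do sequences of much larger functions, provided they do not keep pointing in the same direction. Taking $\beta=\sqrt T$ removes the second constraint altogether.

Existing Gaussian complexity bounds for perturbed leaders constrain each round separately. This includes the bounds of Terenin and Negrea (2025), the Gaussian width bound in Hazan's textbook (Theorem 14.2), and recent work on anisotropic perturbations (arXiv:2612.49037). Foster, Rakhlin, and Sridharan (2017) bound regret by the Rademacher complexity of the realized sequence, but pay a factor that depends on the geometry of the action set. We seek the factor one.

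## 3 Thompson Sampling from the Unspent Covariance

### 3.1 Prior Regret as a Lower Bound

An adversary whose rewards have conditional mean zero is *equalizing*: every learner suffers the same expected regret against it. Independent Gaussian draws are equalizing, but violate (1). Our first result shows that a legal adversary does at least as well. Let $W_j$ be the supremum of $\mathbb E\sup_x\langle g,\phi(x)\rangle$ over standard Gaussians $g$ on subspaces of dimension at most $j$.

**Proposition 2.** *If $j\le\beta^2/3$, then $V\ge\sqrt T\,W_j$. Moreover, $W_j=W$ for $j\ge d$, and $W_j\to W$ as $j\to\infty$.*

The adversary runs simple random walks of odd length along the axes of a random orthonormal basis. Proofs of this and the later results are in the appendices.

### 3.2 A Horizon-free Bound on Excess Regret

Suppose for a moment that $d\le T$, and condition $T$ independent draws from $\mathrm{GP}(0,k)$ on spending the budget exactly. The resulting prior is invariant under changing the sign of any round. Given the first $t$ rounds, the sum of the remaining ones therefore has mean zero and covariance
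$$TI-\sum_{s\le t}e_se_s^\top .$$
Under the independent prior, this covariance would be $(T-t)I$ whatever the adversary had done.

Our learner samples from a Gaussian with a slightly larger covariance. As in frequentist analyses of Thompson sampling for bandits (Agrawal and Goyal, 2013), it thus uses an inflated posterior rather than an exact one. Throughout, set
$$m=\min(d,\beta^2),\qquad \ell=\sqrt{2\log\big(21(1+m)\big)} .$$

**Definition 3 (Budgeted Thompson sampling).** Let $\kappa=15\beta\ell$ and $\tau=(\sqrt T+\kappa)^2$, and define
$$S_t=\tau I-\sum_{s\le t}e_se_s^\top,\qquad \Sigma_t=S_t+\kappa\,(\tau S_t)^{1/4}. \tag{2}$$
In round $t$, draw a fresh centered Gaussian process $\tilde\gamma_t$ with kernel $\langle\phi(x),\Sigma_{t-1}\phi(x')\rangle$, and play the maximizer of $y_{1:t-1}+\tilde\gamma_t$.

The operator $\Sigma_t^{1/2}$ differs from a multiple of the identity only on the span of $e_1,\dots,e_t$. The sample is therefore a rescaled draw from $\mathrm{GP}(0,k)$ plus a linear combination of past rewards, with jointly Gaussian coefficients.

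**Theorem 4.** *For every sequence satisfying (1), budgeted Thompson sampling has*
$$R(p,y)\le\big(\sqrt T+30\beta\ell\big)W .$$

The proof follows the potential $\mathbb E\sup(y_{1:t}+\tilde\gamma_{t+1})$ from one round to the next.

- The first-order change is the learner's reward.
- The second-order change is cancelled exactly by removing $e_te_t^\top$ from the covariance.
- The third-order change is split across the spectral scales of $S_t$ using resolvents. At each scale, it is an expected Hessian multiplied by a scalar Gaussian. The fourth root in (2) contributes a negative multiple of that same Hessian, so only a Gaussian tail remains.

Combining the upper and lower bounds answers our question.

**Corollary 5.** *If $d\le\beta^2/3$, then*
$$\sqrt T\,W\le V\le\sqrt T\,W+30\beta\sqrt{2\log(21(1+d))}\;W .$$
*For any fixed kernel, if $\beta\to\infty$ and $\beta\sqrt{\log\beta}=o(\sqrt T)$, then $V=(1+o(1))\sqrt T\,W$, and budgeted Thompson sampling attains this value.*

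The second statement applies, for instance, to every Matérn kernel on a cube.

### 3.3 Lipschitz Functions of the Features

In supervised learning, rewards are nonlinear functions of a prediction. To cover this case, let the adversary choose and reveal a pair $(y_t,e_t)$, where the $e_t$ satisfy (1) and
$$|y_t(x)-y_t(x')|\le|\langle e_t,\phi(x)-\phi(x')\rangle|\qquad\text{for all }x,x'. \tag{3}$$
No concavity is assumed.

**Theorem 6.** *Let $\eta=(\beta^2\ell^2/T)^{1/3}$ and $c=1+\eta$. Run Definition 3 with $\tau=(1+c\eta)T$ and $\Sigma_t=cS_t$ instead. Under (1) and (3),*
$$R(p,y)\le(1+\eta)^{3/2}\sqrt T\,W .$$

The leading constant is still one whenever $\beta\ell=o(\sqrt T)$, although the second-order term is larger.

## 4 Examples

### 4.1 Independent Experts

Take $X=[N]$, with $\phi(i)=\mathbf 1_i$ the $i$th basis vector of $\mathbb R^N$. Then $W$ is the expected maximum of $N$ independent standard Gaussians, so $W\le\sqrt{2\log N}$.

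**Theorem 7.** *There are universal constants $N_0$ and $C$ such that, whenever $N\ge N_0$ and $4N\log^2N\le\beta^2\le T$,*
$$\sqrt T\,W+\tfrac1{10}\beta\log N\le V\le\sqrt T\,W+C\beta\log N .$$

Taking $N=\lfloor\beta\rfloor$ shows that no algorithm improves the order of the excess in Theorem 4, for any large $\beta$ and any $T\ge\beta^2$. The adversary gives an expert frequent small gains and rare large losses. An expert who avoids the losses uses little budget, and so gets to keep gaining for longer.

Tracking the budget matters, as the independent prior is exponentially worse in its dependence on $N$.

**Proposition 8.** *There is a universal $c_0>0$ such that the following holds for $N\ge2$, $\beta^2\ge2N$, and $T$ sufficiently large in terms of $N$. For every $\sigma>0$, Thompson sampling with independent $\mathrm{GP}(0,\sigma^2k)$ rounds has regret at least $c_0\sqrt{NT}$ on some sequence satisfying (1).*

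### 4.2 Proper Transductive Learning

A learner knows a pool of covariates $z_1,\dots,z_T$ and a class $\mathcal F$ whose value vectors on the pool form a compact set. The adversary presents each covariate once, in an adaptive order, along with a 1-Lipschitz loss on the prediction there. The learner is *proper*: it commits to some $f_t\in\mathcal F$ before seeing the next covariate. Let
$$\mathcal G=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^Tg_if(z_i)$$
be the Gaussian complexity of the class on the pool.

**Corollary 9.** *There is a proper learner with regret at most $(1+o(1))\sqrt{2\log T}\,\mathcal G$, uniformly over classes and pools. In each round it performs one minimization over $\mathcal F$, of the past losses plus a linear function of the predictions. Conversely, for arbitrarily large $T$ there are classes and pools on which every proper learner has regret at least $(\frac12-o(1))\sqrt{2\log T}\,\mathcal G$.*

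The learner attaches an independent Gaussian weight to each covariate, and lowers that weight's variance once the covariate has appeared.

With $T$ distinct covariates, the perturbed leaders of Kakade and Kalai (2005) and Syrgkanis, Krishnamurthy, and Schapire (2016) have bounds of order $T^{3/4}$, for classes with $\mathcal G=\mathcal O(\sqrt T)$. Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir, and Sridharan (2012) attain the Rademacher complexity by random playout, but for convex losses and after seeing the covariate. Block, Dagan, Golowich, and Rakhlin (2022) analyze a proper Gaussian perturbed leader in the different setting of smoothed adversaries. We know of no earlier proper, oracle-efficient learner that comes within logarithmic factors of $\mathcal G$ for every class.

### 4.3 Vector-valued Martingales

**Corollary 10.** *Let $\xi_1,\dots,\xi_T$ be martingale differences in $\mathbb R^d$, with $|\xi_t|\le\varepsilon\le1$ and $\sum_t\xi_t\xi_t^\top\preceq I$ almost surely. Let $g$ be a standard Gaussian. For every sublinear $\Lambda:\mathbb R^d\to\mathbb R$, and in particular every norm,*
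$$\mathbb E\,\Lambda\Big(\sum_t\xi_t\Big)\le\Big(1+30\varepsilon\sqrt{2\log(21(1+d))}\Big)\,\mathbb E\,\Lambda(g).$$
*For every $d\ge N_0$ and $\varepsilon\in(0,1]$, the best possible factor is at least $1+\frac1{15}\varepsilon\sqrt{\log d}$.*

For comparison, Wasserstein central limit theorems for independent sums, such as that of Zhai (2018), give errors of order $\varepsilon\sqrt d$ up to logarithms. Corollary 10 is one-sided, but its relative error depends on the dimension only through $\sqrt{\log d}$.

## 5 Discussion

The prior regret of Gaussian process Thompson sampling is asymptotically the value of a game, on every action space. In that game the kernel bounds the adversary's empirical covariance, and the learner's update consists of subtracting what has been spent. The worst-case cost of discrete steps has order $\beta\sqrt{\log\beta}\,W$, regardless of the horizon.

These results have limits. The budget game differs from the bounded Lipschitz game of Terenin and Negrea (2025), and we do not improve their rate for that game. The learner must know $k$ and $\beta$. We analyze an inflated Gaussian approximation, not the exact posterior of the conditioned prior. Finally, we have not identified the best constant in the second term of Theorem 4, nor whether the larger second term in Theorem 6 is necessary.

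## Appendix A. Regret Bounds for Budgeted Thompson Sampling

Fix the adversary's sequence. Subtracting $\phi(x_0)$ from $\phi$ changes rewards and perturbations only by constants, so it affects neither the actions, the regret, nor $W$. Since
$$W\ge\mathbb E\max(\gamma(x),\gamma(x_0))=|\phi(x)-\phi(x_0)|/\sqrt{2\pi},$$
we may assume $|\phi|\le D:=\sqrt{2\pi}\,W$. The choice of $\ell$ gives
$$4Dm\,e^{-\ell^2/2}\le W/2,\qquad \ell^2>6. \tag{4}$$
By (1), we also have $\sum_t|e_t|^2\le mT$.

### A.1 A Smooth Potential

For a finite set $X'\subseteq X$ and $\nu>0$, define
$$F(f)=\nu\log\sum_{x\in X'}e^{f(x)/\nu}.$$
Let $E$ be the span of $\phi(X')$ and $e_1,\dots,e_T$. The operators $S_t$ and $\Sigma_t$ leave this finite-dimensional space invariant, and we restrict them to it. Let $g$ be a standard Gaussian on $E$. When a vector $a\in E$ appears as an argument of $F$ or its derivatives, it stands for the function $\langle a,\phi(\cdot)\rangle$.

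With $\mu$ the probability measure on $X'$ proportional to $e^{f/\nu}$, we have $\nabla F[u]=\int u\,\mathrm d\mu$. Hence $|\nabla F[a]|\le D|a|$ for $a\in E$. We also have
$$\nabla^2F[u,u']=\frac1{2\nu}\sum_{x,x'}\mu(x)\mu(x')\big(u(x)-u(x')\big)\big(u'(x)-u'(x')\big), \tag{5}$$
the formula used in Chatterjee's (2005) proof of the Sudakov–Fernique inequality.

Define $\Gamma(f,\Sigma)=\mathbb EF(f+\Sigma^{1/2}g)$, and let $\nabla$ act on $f$. For a symmetric matrix $P$, define $\nabla^2\Gamma[P]$ and $\nabla^3\Gamma[P,u]$ by linearity from the case $P=aa^\top$, where they equal $\nabla^2\Gamma[a,a]$ and $\nabla^3\Gamma[a,a,u]$.

All derivatives of $F$ are bounded. For $\Sigma\succ0$, Gaussian integration by parts shows that the derivative of $\Gamma$ with respect to $\Sigma$ in direction $P$ is $\frac12\nabla^2\Gamma[P]$. It also shows that, for $b\in E$,
$$\nabla^3\Gamma[u,u',b]=\mathbb E\,\nabla^2F[u,u']\,\langle g,\Sigma^{-1/2}b\rangle. \tag{6}$$
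Inside expectations, derivatives of $F$ are evaluated at $f+\Sigma^{1/2}g$. Put
$$\Delta_t=\Gamma(y_{1:t},\Sigma_t)-\Gamma(y_{1:t-1},\Sigma_{t-1})-\nabla\Gamma(y_{1:t-1},\Sigma_{t-1})[y_t].$$

**Lemma 11.** *For either of our samplers, write $\Sigma_0=\rho^2I$. If $\sum_t\Delta_t\le A$ for all $X'$ and $\nu$, then $R(p,y)\le\rho W+A$.*

*Proof.* Jensen's inequality gives $\max_{X'}y_{1:T}\le\Gamma(y_{1:T},\Sigma_T)$. Also, $\Gamma(0,\Sigma_0)\le\rho W+\nu\log|X'|$. Telescoping yields
$$\max_{X'}y_{1:T}-\sum_t\nabla\Gamma(y_{1:t-1},\Sigma_{t-1})[y_t]\le\rho W+\nu\log|X'|+A .$$
Let $X'$ increase to a dense set, with $\nu\log|X'|\to0$.

A Gaussian process with continuous paths on a compact metric space, whose increments between distinct points have nonzero variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies to $f=y_{1:t-1}+\tilde\gamma_t$. The associated measures $\mu$ satisfy
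$$\int f\,\mathrm d\mu\ge\max_{X'}f-\nu\log|X'|\to\max_Xf,$$
so they converge weakly to the point mass at $x_t$. By bounded convergence, $\nabla\Gamma(y_{1:t-1},\Sigma_{t-1})[y_t]\to\int y_t\,\mathrm dp_t$. ∎

Both samplers have the form $\Sigma_t=h(S_t)$, with $h$ smooth on $(0,\infty)$. Fix a round $t$, and write $y=y_t$ and $e=e_t$. For $\theta\in[0,1]$, let
$$S=S_{t-1}-(2\theta-\theta^2)ee^\top,\qquad\Sigma=h(S),\qquad P=\frac{\mathrm d}{\mathrm ds}\,h(S+see^\top)\Big|_{s=0}.$$

**Lemma 12.** *With derivatives of $\Gamma$ evaluated at $(y_{1:t-1}+\theta y,\Sigma)$, we have $\Delta_t=\int_0^1(1-\theta)H(\theta)\,\mathrm d\theta$, where*
$$H(\theta)=\nabla^2\Gamma[y,y]-\nabla^2\Gamma[P]-(1-\theta)\nabla^3\Gamma[P,y].$$
*If $K\ge0$ and $H(\theta)\le K\,e^\top S^{-1/2}e$ for all $t$ and $\theta$, then $\sum_t\Delta_t\le K\operatorname{tr}(S_0^{1/2}-S_T^{1/2})$.*

*Proof.* Let $\Psi(\theta)=\Gamma+(1-\theta)\nabla\Gamma[y]$, so that $\Delta_t=\Psi(1)-\Psi(0)$. Since $\mathrm d\Sigma/\mathrm d\theta=-2(1-\theta)P$,
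$$\Psi'=\nabla\Gamma[y]-(1-\theta)\nabla^2\Gamma[P]-\nabla\Gamma[y]+(1-\theta)\big(\nabla^2\Gamma[y,y]-(1-\theta)\nabla^3\Gamma[P,y]\big).$$
This equals $(1-\theta)H$. The second claim follows from
$$\frac{\mathrm d}{\mathrm d\theta}\operatorname{tr}S^{1/2}=-(1-\theta)\,e^\top S^{-1/2}e. \qquad ∎$$

### A.2 The Hessian on a Tail Event

**Lemma 13.** *Let $\Sigma\succ0$, $\lambda\ge1$, and $v\in E$ with $|v|\le1/\lambda$. For every $f$ and every $a\in E$,*
$$\mathbb E\,\nabla^2F[a,a]\,(\langle g,v\rangle-1)_+\le2D\,e^{-\lambda^2/2}\,a^\top\Sigma^{-1/2}a .$$

*Proof.* Assume $v\ne0$. Let $\zeta=(\langle g,v\rangle-1)_+$, and let $M=\mathbb E[\zeta\,\nabla^2F]$, a positive semidefinite matrix on $E$. For unit vectors $a$ and $b$, integration by parts gives
$$a^\top M\Sigma^{1/2}b=\mathbb E\,\nabla F[a]\,\big(\langle g,b\rangle\zeta-\partial_b\zeta\big).$$
Let $Z=\langle g,v\rangle/|v|$. We have
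$$\zeta\le(Z-\lambda)_+,\qquad|\partial_b\zeta|\le\mathbb 1\{Z>\lambda\},\qquad\mathbb E\big(|\langle g,b\rangle|\,\big|\,Z\big)\le|Z|+1 .$$
On $\{Z>\lambda\}$ we have $|Z|+1\le2Z$, and $\mathbb E\,Z(Z-\lambda)_+=\mathbb P(Z>\lambda)$. Therefore
$$\|M\Sigma^{1/2}\|_{\mathrm{op}}\le3D\,\mathbb P(Z>\lambda)\le L:=2De^{-\lambda^2/2}.$$
Equivalently, $M^2\preceq L^2\Sigma^{-1}$. Operator monotonicity of the square root gives $M\preceq L\Sigma^{-1/2}$. ∎

### A.3 Proof of Theorem 4

Divide the rewards by $\sqrt\tau$ and the covariances by $\tau$. This preserves the actions and divides the regret by $\sqrt\tau$. Let $\delta=\kappa/\sqrt\tau\in(0,1)$, and note that $1-T/\tau=1-(1-\delta)^2\ge\delta$. In the new units,
$$S_0=I,\qquad\delta I\preceq S\preceq I,\qquad\Sigma=S+\delta S^{1/4},\qquad|e|\le\frac{\delta}{15\ell},\qquad\operatorname{tr}(I-S_T)\le m .$$

*Step 1: splitting across scales.* For $r>0$, define
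$$u_r=r(S+rI)^{-1}e,\qquad\dot u_r=\frac{\mathrm du_r}{\mathrm dr}=S(S+rI)^{-2}e,\qquad w(r)=\frac{\delta}{\pi\sqrt2}\,r^{-7/4}.$$
Differentiating the formula
$$S^{1/4}=\frac1{\pi\sqrt2}\int_0^\infty r^{-3/4}\big(I-r(S+rI)^{-1}\big)\,\mathrm dr$$
in the direction $ee^\top$ gives
$$P=ee^\top+\int_0^\infty w(r)\,u_ru_r^\top\,\mathrm dr .$$
The path $u_r$ runs from $0$ to $e$. By symmetry of the third derivative,
$$\nabla^3\Gamma[e,e,e]=3\int_0^\infty\nabla^3\Gamma[u_r,u_r,\dot u_r]\,\mathrm dr .$$
These integrals converge absolutely, because $|u_r|\le|e|\min(1,r/\delta)$ and $|\dot u_r|\le|e|/(r+\delta)^2$.

Substitute both identities into Lemma 12, with $y=e$. The terms $\nabla^2\Gamma[e,e]$ cancel, and (6) gives
$$H=-\int_0^\infty w(r)\,\mathbb E\,\nabla^2F[u_r,u_r]\,\big(1+\langle g,v_r\rangle\big)\,\mathrm dr, \tag{7}$$
where
$$v_r=(1-\theta)\,\Sigma^{-1/2}\Big(e+\frac{3\dot u_r}{w(r)}\Big).$$

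*Step 2: the size of $v_r$.* The matrices $S$ and $\Sigma$ commute, and $\Sigma\succeq S$. For $0<s\le1$, we have $\sqrt s/(s+r)^2\le\min(r^{-3/2},r^{-2})$. Since $3\pi\sqrt2<14$,
$$|v_r|\le\frac{\sqrt\delta+14\min(r^{1/4},r^{-1/4})}{15\ell}\le\frac1{\lambda_r},\qquad\lambda_r:=\ell\max\big(1,(r+\delta)^{-1/4}\big).$$

*Step 3: summing the tails.* In (7), use $\nabla^2F\succeq0$ and
$$-(1+\langle g,v_r\rangle)\le(\langle g,-v_r\rangle-1)_+ ,$$
and apply Lemma 13. We have
$$r^{-7/4}\,u_r^\top\Sigma^{-1/2}u_r\le r^{-7/4}\Big(\frac r{r+\delta}\Big)^2e^\top S^{-1/2}e\le(r+\delta)^{-7/4}\,e^\top S^{-1/2}e .$$
With $s=r+\delta$, this yields
$$H\le\frac{2D\delta}{\pi\sqrt2}\Big(\int_0^1s^{-7/4}e^{-\ell^2/(2\sqrt s)}\,\mathrm ds+\frac43e^{-\ell^2/2}\Big)\,e^\top S^{-1/2}e .$$
Substitute $z=s^{-1/2}$ and use $\sqrt z\le e^{(z-1)/2}$. The remaining integral becomes
$$2\int_1^\infty\sqrt z\,e^{-\ell^2z/2}\,\mathrm dz\le\frac{4}{\ell^2-1}e^{-\ell^2/2}\le e^{-\ell^2/2}.$$
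Hence $H\le2D\delta e^{-\ell^2/2}\,e^\top S^{-1/2}e$.

*Step 4: conclusion.* We have $\operatorname{tr}(I-S_T^{1/2})\le\operatorname{tr}(I-S_T)\le m$. Lemma 12 and (4) therefore give $\sum_t\Delta_t\le\delta W/4$. By Lemma 11, the regret in the original units is at most
$$\sqrt\tau\Big(\sqrt{1+\delta}+\frac\delta4\Big)W\le(\sqrt\tau+\kappa)W=(\sqrt T+30\beta\ell)W. \qquad ∎$$

### A.4 Proof of Theorem 6

Here $P=c\,ee^\top$. By (3) and (5), both $\nabla^2F[y,y]$ and $|\nabla^2F[y,e]|$ are at most $\nabla^2F[e,e]$. Applying (6) to $\nabla^3\Gamma[y,e,e]$ gives
$$H\le\mathbb E\,\nabla^2F[e,e]\big(1-c+c\,|\langle g,\Sigma^{-1/2}e\rangle|\big)=\eta\,\mathbb E\,\nabla^2F[e,e]\big(|\langle g,v\rangle|-1\big),$$
where $v=(c/\eta)\Sigma^{-1/2}e$.

Since $\Sigma\succeq c^2\eta TI$, we have $|v|\le\beta/(\eta^{3/2}\sqrt T)=1/\ell$. Lemma 13, applied to $v$ and to $-v$, gives
$$H\le4D\eta c^{-1/2}e^{-\ell^2/2}\,e^\top S^{-1/2}e .$$
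Moreover,
$$\operatorname{tr}(S_0^{1/2}-S_T^{1/2})\le\operatorname{tr}(S_0-S_T)/\sqrt\tau\le m\sqrt T .$$
By Lemmas 11 and 12 and (4),
$$R(p,y)\le\Big(\sqrt{c(1+c\eta)}+\frac{\eta}{2\sqrt c}\Big)\sqrt T\,W .$$
Finally, $1+c\eta=c^2-\eta$ and $\sqrt{c^2-\eta}\le c-\eta/(2c)$, so the bracket is at most $c^{3/2}$. ∎

## Appendix B. Lower Bounds from Equalizing Adversaries

Against rewards with conditional mean zero, every learner has expected regret $\mathbb E\sup_xy_{1:T}(x)$. In the constructions below, unused rounds have reward zero, and $Z$ denotes a standard normal variable.

### B.1 Proof of Proposition 2

Take a subspace of dimension $j\le\beta^2/3$, and a uniformly random orthonormal basis $b_1,\dots,b_j$ of it. Let $n$ be the largest odd integer at most $T/j$. Since $T/j\ge3$, we have $n\ge T/(3j)$. For each $i$, play $\pm\sqrt{T/n}\,b_i$ for $n$ rounds, with independent uniform signs. This satisfies (1).

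The sum of all moves is rotation-invariant in the subspace. Its norm is $\sqrt T|B|$, where the $B_i$ are independent sums of $n$ signs, divided by $\sqrt n$. By homogeneity of the supremum, it suffices to show that $\mathbb E|B|\ge\mathbb E|g|$ for a standard Gaussian $g\in\mathbb R^j$.

For $s>0$, let $U=\sqrt{2s/n}\,Z$. The Gaussian characteristic function gives $\mathbb Ee^{-sB_1^2}=\mathbb E\cos^nU$. We bound this expectation on two events.

- On $|U|\le\pi/2$, we have $\cos^nU\le e^{-nU^2/2}$.
- On $|U|>\pi/2$, the total contribution is nonpositive. Since $n$ is odd, $\cos^n$ is negative on $(\pi/2,3\pi/2)$ and changes sign under translation by $\pi$, while the density of $|U|$ decreases.

Hence $\mathbb Ee^{-sB_1^2}\le\mathbb Ee^{-sZ^2}$. By independence, $\mathbb Ee^{-s|B|^2}\le\mathbb Ee^{-s|g|^2}$. The required inequality now follows from
$$|a|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-s|a|^2}\big)s^{-3/2}\,\mathrm ds .$$

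For the last claim, $W_j\le W$ by Jensen's inequality, with equality when $j\ge d$. For any finite $X'\subseteq X$, using the span of $\phi(X')$ gives $W_{|X'|}\ge\mathbb E\max_{X'}\gamma$. This tends to $W$ as $X'$ increases to a dense set. ∎

### B.2 Proof of Theorem 7

The upper bound follows from Theorem 4. For the lower bound, we use the following inequality of Zubkov and Serov (2013). For integers $1\le h\le j-1$,
$$\mathbb P\big(\mathrm{Bin}(j,\alpha)\le h\big)\ge\mathbb P\Big(Z\ge\operatorname{sgn}(\alpha j-h)\sqrt{2j\,\mathrm{kl}(h/j,\alpha)}\Big), \tag{8}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Fix real numbers $n\ge3$ and $0<\alpha\le1/6$, and put $a=1-2\alpha$ and $v=\alpha(1-\alpha)$. Let $\xi_i=\alpha-b_i$, where the $b_i$ are independent Bernoulli variables with mean $\alpha$. Write
$$K_j=\sum_{i\le j}b_i,\qquad M_j=\sum_{i\le j}\xi_i,\qquad Q_j=\sum_{i\le j}\xi_i^2=aK_j+\alpha^2j=vj-aM_j .$$
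Let $J=\min\{j:Q_j>n\}$. Since $\alpha^2\le\xi_i^2\le1$, we have $Q_J\le n+1$ and $J\le(n+1)/\alpha^2$.

**Lemma 14.** *The variable $M_J$ stochastically dominates $\psi(Z)-3$, where*
$$\psi(z)=\begin{cases}\min\big(z\sqrt{n-1}+z^2/8,\ n/(2\alpha)\big)&z\ge0,\\ z\sqrt{n+1}&z<0.\end{cases}$$

*Proof.* Fix $z$, and set
$$x=\psi(z)-1,\qquad j^*=\frac{n+ax}{v},\qquad h^*=\alpha j^*-x=\frac{n-\alpha x}{1-\alpha}.$$
Let $j=\lfloor j^*\rfloor$ and $h=\lfloor h^*\rfloor$. Then $h\ge1$ and $ah+\alpha^2j\le n$.

If $J>j$, then $aM_J=vJ-Q_J\ge ax-1$, so $M_J\ge\psi(z)-3$. As $\psi$ is continuous and nondecreasing, it suffices to prove $\mathbb P(J>j)\ge\mathbb P(Z\ge z)$.

If $j\le h$, then $J>j$ surely. Otherwise, $K_j\le h$ implies $J>j$, and (8) applies. Put $x'=\alpha j-h$, so that $x-\alpha\le x'\le\psi(z)$. We must show that
$$z':=\operatorname{sgn}(x')\sqrt{2j\,\mathrm{kl}(h/j,\alpha)}\le z .$$
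Taylor's formula gives
$$z'^2=\int_0^{x'}\frac{2(x'-s)}{\omega(s)}\,\mathrm ds,\qquad\omega(s)=(\alpha j-s)(1-\alpha+s/j)=vj-as-s^2/j .$$

Suppose first that $x'\le0$. On $[x',0]$, we have $\omega\le n+ax-ax'\le n+1$. Hence $z'\le x'/\sqrt{n+1}\le z$.

Now suppose that $x'>0$, which forces $z>0$. On $[0,x']$, we have $\omega(s)\ge(1-\alpha)(h+x'-s)$. Jensen's inequality for the concave function $u\mapsto u/(h+u)$ gives
$$z'^2\le\frac{x'^2}{(1-\alpha)(h+x'/2)}\le\frac{x'^2}{n-1+x'/4}.$$
The second step uses $(1-\alpha)h\ge n-1-\alpha x'$ and $\alpha\le1/6$. The last expression increases in $x'$, and is at most $z^2$ at $x'=z\sqrt{n-1}+z^2/8$. Since $x'\le\psi(z)$, we conclude that $z'\le z$. ∎

To prove the theorem, take $\alpha=1/\log N$ and $n+1=4T/\beta^2$. For each expert $i$ in turn, run an independent copy of the stopped walk, playing $\frac\beta2\xi_s\mathbf 1_i$ at step $s$. This satisfies (1), and takes at most $N(n+1)\log^2N\le T$ rounds.

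Let $G$ be the maximum of $N$ independent standard Gaussians. Lemma 14 gives
$$V\ge\frac\beta2\big(\mathbb E\psi(G)-3\big).$$
Using $\sqrt{n+1}-\sqrt{n-1}\le1$ and $n/(4\alpha)\ge z\sqrt n-\alpha z^2$, we obtain, for all $z$,
$$\psi(z)\ge z\sqrt{n+1}+\min\Big(\frac{z_+^2}8,\frac n{4\alpha}\Big)-\alpha z_+^2-z_+ .$$
Now $n/(4\alpha)\ge\frac34\log N$, and $G/\sqrt{2\log N}\to1$ in $L^2$. Uniformly in $n$, it follows that
$$\mathbb E\psi(G)\ge\sqrt{n+1}\,W+\big(\tfrac14-o(1)\big)\log N .$$
Thus $V\ge\sqrt T\,W+(\frac18-o(1))\beta\log N$, which gives the claim for large $N$. ∎

## Appendix C. Proofs for the Remaining Examples

### C.1 Proof of Proposition 8

In round $t$, this learner perturbs by $\sigma\sqrt{T-t+1}\,g$.

Suppose first that $\sigma>\sqrt N$, and play $\mathbf 1_1$ in every round. For $t\le\sqrt{NT}\le T/2$, expert 2 beats expert 1 after perturbation with probability at least $\mathbb P(Z>1)$. Summing over these rounds gives the claim.

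Now suppose that $\sigma\le\sqrt N$. Define
$$\Gamma_t(f)=\mathbb E\max\big(f+\sigma\sqrt{T-t+1}\,g\big),\qquad D_t=\Gamma_t(y_{1:t})-\Gamma_t(y_{1:t-1})-\int y_t\,\mathrm dp_t\ge0 .$$
Telescoping gives
$$R(p,y)=\Gamma_1(0)-\sum_t\big(\Gamma_t(y_{1:t})-\Gamma_{t+1}(y_{1:t})\big)+\sum_tD_t .$$
By subadditivity of the maximum, the $t$th term of the first sum is at most $\sigma(\sqrt{T-t+1}-\sqrt{T-t})W$. These bounds add up to $\Gamma_1(0)$, so $R(p,y)\ge\sum_tD_t$.

Let $n=2\lfloor T/(4N)\rfloor$. For each $i\le N/2$ in turn, play $\frac iN(\mathbf 1_{2i-1}+\mathbf 1_{2i})$ for $n$ rounds. Then play $\pm\sqrt N(\mathbf 1_{2i-1}-\mathbf 1_{2i})$ for $n$ rounds, with alternating signs. This satisfies (1).

During the alternation, the current pair leads all other experts by at least $n/N-\sqrt N$, while the noise has standard deviation at most $\sqrt{NT}$. For fixed $N$, deleting the other experts therefore changes $D_t$ by an amount exponentially small in $T$.

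In half of the alternating rounds, the pair starts tied. Let $U$ be the difference of its two perturbations, which has variance at most $2NT$. With the other experts deleted, $D_t$ equals
$$\tfrac12\mathbb E\big(|U+2\sqrt N|-|U|\big)=\tfrac12\mathbb E\big(2\sqrt N-|U|\big)_+\ge c_1\sqrt{N/T}$$
for a universal $c_1>0$. Such rounds make up a constant fraction of the game. ∎

### C.2 Proof of Corollary 9

Let $X$ be the set of value vectors, and set $\phi(f)=T^{-1/2}(f(z_i))_{i\le T}$. When $z_i$ is presented, let $e_t=\sqrt T\,\mathbf 1_i$ and let $y_t$ be the negative loss. Then (1) and (3) hold with $\beta=\sqrt T$, and $\sqrt T\,W=\mathcal G$. Theorem 6 bounds the regret by $(1+\ell^{2/3})^{3/2}\mathcal G$, where $\ell^2=2\log(21(1+T))$. This proves the upper bound.

For the lower bound, take $N$ functions $f_1,\dots,f_N$. Let
$$\alpha=\log^{-2}N,\qquad K=\lfloor\alpha^{-1}\log(N/\log N)\rfloor .$$
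For each $i$, the pool contains one *large* point, at which $f_j=\mathbb 1\{j=i\}$, and $K$ *small* points, at which $f_j=\alpha\mathbb 1\{j=i\}$. Then $\log T\sim\log N$, and $\mathcal G\sim\sqrt{2\log N}$ because $K\alpha^2\to0$.

The adversary treats each $i$ in turn, for at most $K$ rounds. With probability $\alpha/(1+\alpha)$, it presents the large point with reward $-f(z)$ and moves on to $i+1$. Otherwise it presents a new small point with reward $f(z)$. Leftover points are presented last, with reward zero. All rewards have conditional mean zero.

Each $f_i$ collects all $K$ small rewards with probability $(1+\alpha)^{-K}\ge(\log N)/N$, independently of the others. So some function does with probability at least $1-1/N$. Every total is at least $-1$. The expected regret is therefore at least
$$(1-1/N)\alpha K-1=(1-o(1))\log N=\big(\tfrac12-o(1)\big)\sqrt{2\log T}\,\mathcal G. \qquad ∎$$

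### C.3 Proof of Corollary 10

Write $\Lambda(a)=\max_{x\in X}\langle a,x\rangle$ for a compact set $X\subset\mathbb R^d$, and let $\phi$ be the inclusion. Apply Theorem 4 to $e_t=\sqrt T\,\xi_t$, with $\beta=\varepsilon\sqrt T$. The distributions $p_t$ are predictable, so the learner's total reward has mean zero. Taking expectations and dividing by $\sqrt T$ gives the inequality.

For sharpness, let $\Lambda$ be the maximum coordinate. Use the martingale of Appendix B.2, divided by $\sqrt T$, with $N=d$, $\beta=\varepsilon\sqrt T$, and $T\ge4d\log^2d/\varepsilon^2$. Its expected maximum is at least
$$W+\tfrac1{10}\varepsilon\log d\ge\big(1+\tfrac1{15}\varepsilon\sqrt{\log d}\big)W. \qquad ∎$$
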